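# The Price of Uncoupled Learning in Non-monotone Games: Nearly Tight Bounds under Growth and Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$-player games on compact convex sets of total dimension $n$ whose gradient map satisfies a condition of Minty type. In the classes considered here, a central solver reaches accuracy $\epsilon$ with $\mathrm{poly}(n,\log\kappa,\log(1/\epsilon))$ gradient evaluations, where $\kappa$ is a condition number. We prove that no uncoupled scheme can do the same, even with exact feedback, unlimited memory and shared randomness. First, for Lipschitz games with quadratic growth, every uncoupled scheme needs $\Omega(\kappa\log(1/\epsilon)/\log^6\kappa)$ rounds, already in dimension $\mathcal O(\log^3\kappa\,\log(1/\epsilon))$. Second, for Lipschitz games with the acute angle property, reaching residual $\epsilon$ takes $\Omega(\epsilon^{-2}/\log^{10}(1/\epsilon))$ rounds in dimension $\mathcal O(\log^3(1/\epsilon))$. Both bounds hold when each cost is a strongly convex quadratic in its owner's strategy and is shown to her in full. Hence the extragradient method is optimal among all uncoupled schemes in these classes, up to logarithmic factors. Third, for quasi sharp games with bounded continuous gradients, we prove a lower bound of $\Omega(\kappa/\sqrt{\log\kappa})$ rounds with $\mathcal O(\log\kappa)$ scalar players. For noise-free feedback, we match its exponent by an uncoupled scheme using $\kappa\cdot\mathrm{poly}(n,\log\kappa,\log(1/\epsilon))$ rounds, whereas the known bound for gradient response is quadratic in $\kappa$. In all our hard games, the number of players grows polylogarithmically.

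## 1. Introduction

A Nash equilibrium (NE) is a more convincing prediction when the players can reach it on their own. We consider the game in which player $i\in[N]$ solves
$$\min_{x_i\in X_i} f_i(x_i,x_{-i}),$$
where $X_i\subseteq\mathbb R^{n_i}$. We write $X\triangleq\prod_iX_i\subseteq\mathbb R^n$ and $F(x)\triangleq(\nabla_{x_i}f_i(x))_{i=1}^N$. A scheme is *uncoupled* if each player chooses her strategies using only her own feedback.

Xiao and Shanbhag [25] analyzed the simplest such scheme, gradient response, without convexity or monotonicity. They gave convergence guarantees for quasi-Nash equilibria (QNE) [21] under the acute angle (AA), quadratic growth (QG) and quasi sharpness (QS) properties. Under QS, their deterministic scheme takes $\mathcal O(\kappa^2\log(\kappa/\epsilon))$ rounds.

Each of the three properties implies the Minty condition. For Lipschitz maps satisfying that condition, Anagnostides, Farina, Sandholm and Zhang [1] gave an algorithm whose running time is polynomial in $n$ and $\log(1/\epsilon)$. Their algorithm, however, pools the gradients of all players.

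**Related work.** Uncoupled learning under one-point conditions is studied in [18, 23, 25]. For Lipschitz maps, the extragradient (EG) method [14] and its relatives take $\mathcal O(\kappa\log(1/\epsilon))$ rounds under quadratic growth [15] and $\mathcal O(\epsilon^{-2})$ rounds under the Minty condition [5].

The lower bounds known to us do not say whether uncoupled players can do better in moderate dimension. Oracle bounds such as [20] require the dimension to exceed the number of iterations. The results of [8, 11] restrict the form of the dynamics, and the bound of [7] concerns noisy bandit feedback. Bounds for unrestricted dynamics with exact feedback usually come from communication or query complexity [2, 3, 10], and both complexities are small for the games considered here. Moreover, players may be able to communicate by moving each other's gradients, as happens in decentralized control [13] and multiplayer bandits [4]. A lower bound has to survive such signalling.

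> **Questions.** (i) Can uncoupled players solve Minty games in $\mathrm{poly}(n,\log\kappa,\log(1/\epsilon))$ rounds? (ii) If not, can any uncoupled scheme substantially beat EG in low dimension? (iii) Is the factor $\kappa^2$ under QS necessary in low dimension?

With noise-free feedback, the answer to all three questions is no; see Table 1.

**Recent work**

| condition | scheme | uncoupled | rounds |
|---|---|---|---|
| QS | gradient response [25] | yes | $\mathcal O(\kappa^2\log(\kappa/\epsilon))$ |
| Lipschitz, QG | EG-type [15] | yes | $\mathcal O(\kappa\log(1/\epsilon))$ |
| Lipschitz, Minty | EG [5] | yes | $\mathcal O(\epsilon^{-2})$ |
| Lipschitz, Minty | ellipsoid [1] | no | $\mathrm{poly}(n,\log(1/\epsilon))$ |

**This work**

| condition | every uncoupled scheme | dimension of hard games | nearly matched by |
|---|---|---|---|
| QS | $\Omega(\kappa/\sqrt{\log\kappa})$ (Theorem 3.1) | $\mathcal O(\log\kappa)$ | CGR (Theorem 5.2) |
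| Lipschitz, QG | $\Omega(\kappa\log(1/\epsilon)/\log^6\kappa)$ (Theorem 4.4) | $\mathcal O(\log^3\kappa\,\log(1/\epsilon))$ | EG |
| Lipschitz, AA | $\Omega(\epsilon^{-2}/\log^{10}(1/\epsilon))$ (Theorem 4.5) | $\mathcal O(\log^3(1/\epsilon))$ | EG |

*Table 1. Accuracy means relative distance under QS and QG, and relative residual under AA and Minty. CGR is our coalition gradient-response scheme.*

Our hard games appear triangular on every profile that the players manage to visit. Each player has a hidden target, and whether she moves toward it is reported only to the players after her. The Minty inequality is a sum over players, so later players can compensate for the misleading gradients given to earlier ones. We organize this compensation as a nearly fair betting game. It fails only when the bettor's wealth grows by a large factor or fails to shrink, and both events are rare.

**Outline.** Section 2 sets up the model. Section 3 proves the lower bound under QS, where the idea is easiest to see. Section 4 proves the lower bounds for Lipschitz games. Section 5 develops the CGR scheme, and Section 6 concludes. Two auxiliary proofs are in the appendix.

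**Notation.** Norms are Euclidean. The projection onto $X$ is $\Pi_X$, and the normal cone is $\mathcal N_X(x)$. We set $\mathrm{clip}(t)\triangleq\min\{1,\max\{0,t\}\}$. The constants $c,C$, and those hidden by $\mathcal O$, $\Omega$ and $\mathrm{poly}$, are absolute.

## 2. Preliminaries

All games in this paper satisfy the following assumption.

*Assumption A.* (A1) Each $X_i$ is compact and convex, and $X$ has diameter $D>0$. (A2) Each $f_i(\bullet,x_{-i})$ is C$^1$. The map $F$ is continuous, and $\|F\|\le M$ on $X$. □

### 2.1. QNE and three properties

A point $x^*\in X$ is a QNE if $F(x^*)^\top(x-x^*)\ge0$ for all $x\in X$. The set $X^*$ of QNE is nonempty, and it equals the set of NE when the players' problems are convex. It is the zero set of the residual
$$\mathrm{res}_F(x)\triangleq\mathrm{dist}\big(0,F(x)+\mathcal N_X(x)\big).$$
We call a game *$L$-smooth* if $F$ is $L$-Lipschitz and $\|F\|\le LD$. The second requirement follows from the first whenever $F$ has a zero.

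**Definition 2.1** (Three properties [23, 25]). Each inequality below is required for all $x^*\in X^*$ and all $x\in X\setminus X^*$, with $\alpha,\beta>0$:
$$(x-x^*)^\top F(x)>0,\tag{AA}$$
$$(x-x^*)^\top F(x)\ge\alpha\,\mathrm{dist}^2(x,X^*),\tag{QG}$$
$$(x-x^*)^\top F(x)\ge\beta\,\mathrm{dist}(x,X^*).\tag{QS}$$
QG and QS are also required for $x\in X^*$. The condition number is $\kappa\triangleq L/\alpha$ for an $L$-smooth QG game, and $\kappa\triangleq M/\beta$ for a QS game. We always take $\kappa\ge2$.

A *Minty solution* is a point $u\in X$ with $(x-u)^\top F(x)\ge0$ for all $x\in X$. Minty solutions form a convex set, and they are QNE by continuity. Thus $X^*$ is convex under QG or QS. If the inequality is strict for all $x\ne u$, then $X^*=\{u\}$.

### 2.2. Uncoupled schemes

In round $k=1,2,\dots$ the players choose a profile $x^k\in X$, and player $i$ receives $F_i(x^k)$. All players know $X$, the target accuracy and the constants of the class. They share a random seed $\omega$ that is independent of the game.

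**Definition 2.2.** A scheme is *uncoupled* if each $x_i^k$ is a measurable function of $\omega$ and of the earlier feedback of player $i$. It is *one-way* if $x_i^k$ may also depend on the earlier strategies and feedback of players $1,\dots,i-1$. It has *full information* if the feedback of player $i$ is the entire function $f_i(\bullet,x_{-i}^k)$.

Every uncoupled scheme is one-way. Synchronous and asynchronous gradient response are uncoupled, since player selection can be placed in $\omega$. With full information, the definition also covers best-response and payoff-based schemes. We count rounds and place no limit on computation.

Our lower bounds use random games on a fixed set $X$ with fixed constants. Averaging then gives, for each scheme, a single game on which it fails with the stated probability.

### 2.3. Two benchmarks

The first benchmark is centralized. It rests on the accuracy certificates of [19]; see also [26]. A proof is given in the appendix.

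**Lemma 2.3** (Certificates). *Let $Z\subset\mathbb R^d$ be compact and convex with diameter at most $D'$. Let $G:Z\to\mathbb R^d$ be any map with $\|G\|\le M$, and let $\eta\in(0,1)$. A deterministic method evaluates $G$ at $K\le3d\ln(1/\eta)+1$ points $z_k\in Z$ and finds a probability vector $\lambda$ such that*
$$\sum_k\lambda_kG(z_k)^\top(z_k-v)\le\eta MD'\qquad\forall v\in Z.$$

Apply the lemma with $G=F$ and $v\in X^*$. Under QS, or under QG in an $L$-smooth game, $\sum_k\lambda_kz_k$ is within $\epsilon D$ of $X^*$ after $\mathcal O(n\log(\kappa/\epsilon))$ evaluations. Rounded gradients suffice, so the method needs only polynomially many bits of communication.

The second benchmark is EG, which is uncoupled. It plays $x$, then $y=\Pi_X[x-F(x)/(2L)]$, and continues from $x^+=\Pi_X[x-F(y)/(2L)]$. For every $u\in X$, the standard estimate [6, Section 12.1] reads
$$\|x^+-u\|^2\le\|x-u\|^2-\tfrac34\|x-y\|^2-\tfrac1L F(y)^\top(y-u).$$
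Under QG, this contracts $\mathrm{dist}^2(\cdot,X^*)$ by the factor $1-3/(8\kappa)$. We also have $\mathrm{res}_F(y)\le3L\|x-y\|$. Hence, if a Minty solution exists, some profile among the first $\mathcal O(\epsilon^{-2})$ has residual at most $\epsilon LD$.

## 3. A lower bound for quasi sharp games

We use a *decoy* map $H$, which need not satisfy any of the three properties, and a true map $F$. Run a scheme against $H$. If $F=H$ at every profile of this decoy run, then by induction the run against $F$ with the same seed is identical.

**Theorem 3.1** (Uncoupled schemes under QS). *Let $\kappa$ be sufficiently large. There is $N\le9\log_2\kappa$ such that the following holds for $N$ scalar players on $X=[-1,1]^N$. For every one-way scheme with gradient feedback, there is a QS game with condition number at most $\kappa$ and a unique QNE $u$ such that, with probability at least $1/2$,*
$$\|x^k-u\|>D/5\qquad\text{for all }k\le c\kappa/\sqrt{\log\kappa}.$$

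*Proof.* Let $m$ be the largest integer with $12\sqrt m\,2^m\le\kappa$. Set
$$N=9m,\qquad K=2^{m-3},\qquad \zeta=2^{-m-1},\qquad w=\zeta2^{-K}/(8m).$$
Then $D=6\sqrt m$ and $K\ge c\kappa/\sqrt{\log\kappa}$. Draw $u$ uniformly from $\{\pm1\}^N$ and $z_1,\dots,z_m$ uniformly from $[-\zeta,\zeta]$, all independently. Let $s_j(x)=\mathrm{sign}(x_j-z_j)$, with $\mathrm{sign}(0)=1$, and define
$$H_j(x)\triangleq2^{j-m}s_j(x)\,\mathbf 1\{s_l(x)=u_l\ \text{for all } l<j\}\quad(j\le m),\qquad H_j\triangleq0\quad(j>m).$$

*The game.* Call $x$ *lucky* if $s_j(x)=u_j$ for all $j\le m$. If $x$ is not lucky, let $i$ be the first index with $s_i(x)\ne u_i$. Since $s_j(x)x_j\ge-\zeta$,
$$(x-u)^\top H(x)\ge-2\zeta+2^{i-m}-\sum_{j<i}2^{j-m}=2^{-m}.\tag{3.1}$$
Set $\theta(x)=0$ if $x$ is lucky, and $\theta(x)=\mathrm{clip}(\min_{j\le m}|x_j-z_j|/w)$ otherwise. With $\beta=2^{-m}/D$, define
$$F\triangleq\theta H-(1-\theta)\beta u.$$
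The function $\theta$ is continuous and vanishes wherever $H$ jumps, so $F$ is continuous. It is the gradient map of the costs $f_i(x)=\int_0^{x_i}F_i(t,x_{-i})\,dt$.

On $X$ we have $-u^\top(x-u)=\sum_i|x_i-u_i|\ge\|x-u\|$. Together with (3.1), this gives $(x-u)^\top F(x)\ge\beta\|x-u\|$. Thus $X^*=\{u\}$ and QS holds. Since $\|F\|\le2$, the condition number is at most $12\sqrt m\,2^m$.

*The decoy run.* By induction on $k$, the strategy $x_j^k$ is a function of $\omega$, $z$ and $u_1,\dots,u_{\min\{j,m\}-1}$. We bound three events.

1. Revealing $u_1,\dots,u_m$ in order shows that $x^k$ is lucky with probability $2^{-m}$.
2. The number of $j>m$ with $|x_j^k-u_j|\ge1$ stochastically dominates a $\mathrm{Binomial}(8m,1/2)$ variable. By Hoeffding's inequality, it is less than $2m$ with probability at most $e^{-m}$.
3. Fix $j\le m$ and condition on everything except $z_j$. The run depends on $z_j$ only through one sign per round. So $x_j^1,\dots,x_j^K$ lie in a fixed set of at most $2^K$ numbers. One of them is within $w$ of $z_j$ with probability at most $2^Kw/\zeta=1/(8m)$.

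A union bound over $k\le K$ and $j\le m$ gives total probability at most $2K2^{-m}+1/8=3/8$. Outside these events, $\theta(x^k)=1$ and $\|x^k-u\|\ge\sqrt{2m}>D/5$ for all $k\le K$. The true run then equals the decoy run. □

## 4. Lower bounds for smooth games

The preceding construction needs very steep transitions, since otherwise a scalar player could locate a zero of her gradient by bisection. In Subsection 4.1 we replace the sign function by a Lipschitz field whose zeros are hard to find, and the doubling weights by a martingale. Subsection 4.2 turns the result into convex games.

### 4.1. A martingale construction

The next lemma is a variant of the hidden-path construction of Hirsch, Papadimitriou and Vavasis [12]; see also [2]. The appendix proves the form we need.

**Lemma 4.1** (A field with hidden zeros). *For all integers $d,q\ge1$ there is a random map $V:\mathbb R^d\to\mathbb R^d$ with the following properties.*

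*(i) Every realization is $\mathcal O(1)$-Lipschitz, satisfies $\|V\|\le1$, and has $x^\top V(x)\ge0$ for $\|x\|\ge1$.*

*(ii) Any algorithm making $q$ adaptive evaluations of $V$ sees a value of norm less than $1$ with probability at most $24q^2e^{-d/512}$.*

For a sufficiently small $\delta>0$, set
$$d=\lceil1536\ln(1/\delta)\rceil,\qquad m=\lceil32d\ln(1/\delta)\rceil,\qquad Q=\lfloor1/(56\delta)\rfloor.$$
Let $Y$ be the product of $m+1$ unit balls of $\mathbb R^d$, indexed by $j=0,\dots,m$. Its diameter is $D_0=2\sqrt{m+1}$. We apply Definition 2.2 to any map on $Y$ by treating each block as a player.

**Proposition 4.2.** *There are constants $L_0=\mathcal O(m^2)$ and $\alpha_0=\delta/(2D_0^2)$, a random point $u\in Y$, and a random map $G$ on $Y$ with the following properties.*

*(i) Every realization is $L_0$-Lipschitz, and satisfies $G(u)=0$ and $(x-u)^\top G(x)\ge\alpha_0\|x-u\|^2$ on $Y$.*

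*(ii) For every one-way scheme, with probability at least $3/4$, all of its first $Q$ profiles satisfy $\|x^k-u\|\ge D_0/3$ and $\mathrm{res}_G(x^k)\ge\sqrt{\delta/2}$.*

*Proof.* Take $V$ from Lemma 4.1 with $q=(m+1)Q$. Let $u_0=0$. Draw $u_1,\dots,u_m$ uniformly from $\{\pm d^{-1/2}\}^d$, independently of each other and of $V$. Put $\rho=\sqrt{\delta/2}$ and $W_0=\delta$. For $j\ge1$, define the following functions of $x$:
$$a_j\triangleq V(mx_j),\qquad \xi_j\triangleq a_j^\top u_j\in[-1,1],\qquad W_j\triangleq W_{j-1}\Big(1+\frac{\xi_j}2+\frac1{2m}\Big).$$
The decoy is
$$H_0(x)\triangleq\rho V(x_0/\rho),\qquad H_j(x)\triangleq W_{j-1}a_j\quad(j\ge1).$$
The true map is $G\triangleq\theta H+(1-\theta)\alpha_0(x-u)$, where
$$\theta\triangleq\mathrm{clip}(1-g),\qquad g\triangleq\log_2\max\{W_0,\dots,W_m,\,4W_m/\delta\}.$$

(i) Lemma 4.1(i) gives $a_j^\top x_j\ge-1/m$ and $H_0^\top x_0\ge-\rho^2$. For $j\ge1$, therefore,
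$$(x_j-u_j)^\top H_j\ge-W_{j-1}(\xi_j+1/m)=2(W_{j-1}-W_j).$$
These terms telescope to
$$(x-u)^\top H(x)\ge\tfrac32\delta-2W_m.\tag{4.1}$$
If $\theta(x)>0$, then $W_m<\delta/2$. The right side of (4.1) then exceeds $\delta/2\ge\alpha_0\|x-u\|^2$, which proves the growth inequality for $G$. It also shows that $\theta(u)=0$, so $G(u)=0$.

Each $a_j$ is $\mathcal O(m)$-Lipschitz in $x_j$, and each factor in $W_j$ lies in $[1/2,2]$. By the Cauchy–Schwarz inequality, all $\log W_j$, and hence $g$ and $\theta$, are $\mathcal O(m^{3/2})$-Lipschitz.

On the open set $\{g<2\}$ we have $W_j<4$ for all $j$. There $\|H\|=\mathcal O(\sqrt m)$, and both $H$ and $\theta H$ are locally $\mathcal O(m^2)$-Lipschitz. On the open set $\{g>1\}$ we have $\theta H=0$. The two sets cover the convex set $Y$, so $\theta H$ is $\mathcal O(m^2)$-Lipschitz. The other term of $G$ has Lipschitz constant $\mathcal O(\alpha_0D_0m^{3/2})=\mathcal O(m)$.

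(ii) Consider the decoy run. The block $H_j$ involves only $V$, $x_0,\dots,x_j$ and $u_1,\dots,u_{j-1}$. By induction on $k$, for $j\ge1$ the blocks $x_0^k,\dots,x_j^k$ are measurable with respect to
$$\mathcal A_{j-1}\triangleq\sigma(\omega,V,u_1,\dots,u_{j-1}).$$
Fix $k$ and evaluate all functions at $x^k$. Given $\mathcal A_{j-1}$, the variable $\xi_j$ is symmetric with second moment $\|a_j\|^2/d$.

First, $W_j/(1+\frac1{2m})^j$ is a nonnegative martingale in $j$ with mean $\delta$. The maximal inequality gives
$$\mathbb P\big[\max_jW_j>1\big]\le e^{1/2}\delta\le2\delta.\tag{4.2}$$

Second, we use the inequalities
$$1+\tfrac{\xi_j}2+\tfrac1{2m}\le\big(1+\tfrac{\xi_j}2\big)\big(1+\tfrac1m\big),\qquad \tfrac12\big(\sqrt{1+t}+\sqrt{1-t}\big)\le1-\tfrac{t^2}8\quad(|t|\le1).$$
On the event $\{\|a_j\|=1\}\in\mathcal A_{j-1}$, they yield
$$\mathbb E\big[\sqrt{W_j}\mid\mathcal A_{j-1}\big]\le\sqrt{W_{j-1}}\,\big(1+\tfrac1m\big)^{1/2}\big(1-\tfrac1{32d}\big).$$
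Let $E$ be the event that $\|a_j\|=1$ for all $j$. Iterating gives $\mathbb E[\sqrt{W_m}\,\mathbf 1_E]\le\sqrt\delta\,e^{1/2-m/(32d)}$. By Markov's inequality,
$$\mathbb P\big[E\text{ and }W_m>\delta/4\big]\le2e^{1/2-m/(32d)}\le4\delta.\tag{4.3}$$

Third, Hoeffding's inequality gives
$$\mathbb P\big[u_j^\top x_j^k>\|x_j^k\|/2\text{ for some }j\ge1\big]\le me^{-d/8}\le\delta.\tag{4.4}$$

The events in (4.2)–(4.4), over all $k\le Q$, have total probability at most $7\delta Q\le1/8$. Given $\omega$ and $u$, the decoy run is an algorithm that evaluates $V$ at $q$ points. By Lemma 4.1(ii), some value has norm less than $1$ with probability at most $24q^2\delta^3\le1/8$.

Suppose none of these events occurs. Then $g(x^k)\le0$ and $\theta(x^k)=1$ for all $k\le Q$, so the true run equals the decoy run. For $j\ge1$ we have $\|x_j^k-u_j\|^2\ge\|x_j^k\|^2-\|x_j^k\|+1\ge3/4$. Hence $\|x^k-u\|^2\ge3m/4\ge D_0^2/9$.

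Finally, $\|G_0(x^k)\|=\rho$. If $\|x_0^k\|=1$, then $G_0(x^k)^\top x_0^k\ge0$, so adding a normal vector cannot reduce this norm. Thus $\mathrm{res}_G(x^k)\ge\rho$. □

### 4.2. Uncoupled schemes under QG and AA

We now give each block to two players who try to imitate each other. Imitation is a familiar device in equilibrium computation [17]. The symmetric form below preserves quadratic growth.

**Lemma 4.3** (From maps to convex games). *Let $G$ be $L_1$-Lipschitz on a product $Z=\prod_jZ_j$ of compact convex sets. Suppose $u\in Z$ satisfies $G(u)=0$ and $(x-u)^\top G(x)\ge\alpha\|x-u\|^2$ on $Z$. Consider the game on $Z\times Z$ in which the owners of $x_j$ and $y_j$ have the respective costs*
$$G_j(y)^\top x_j+\tfrac{L_1}2\|x_j-y_j\|^2,\qquad G_j(x)^\top y_j+\tfrac{L_1}2\|x_j-y_j\|^2.$$
*Order the players by $j$. Then the following hold.*

*(i) The game is $3L_1$-smooth, satisfies QG with coefficient $\alpha$, and has the unique NE $(u,u)$.*

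*(ii) $\mathrm{res}_F(x,y)\ge\mathrm{res}_G(x)/4$.*

*(iii) If a one-way scheme with full information plays $(x^1,y^1),(x^2,y^2),\dots$, then $x^1,y^1,x^2,y^2,\dots$ is the run of a one-way scheme for $G$.*

*Proof.* (i) The gradient map is
$$F(x,y)=\big(G(y)+L_1(x-y),\ G(x)+L_1(y-x)\big).$$
It is $3L_1$-Lipschitz and vanishes at $(u,u)$. Its inner product with $(x-u,y-u)$ equals
$$G(x)^\top(x-u)+G(y)^\top(y-u)+\big[L_1\|x-y\|^2-(G(x)-G(y))^\top(x-y)\big],$$
and the bracket is nonnegative.

(ii) Let $(a,b)=F(x,y)+(\nu,\nu')$ attain the residual $R$, where $\nu\in\mathcal N_Z(x)$ and $\nu'\in\mathcal N_Z(y)$. Monotonicity of the normal cone gives $(a-b)^\top(x-y)\ge L_1\|x-y\|^2$. Hence $L_1\|x-y\|\le\sqrt2R$, and $\|G(x)+\nu\|\le\|a\|+2L_1\|x-y\|\le4R$.

(iii) The cost functions shown to the $j$th pair are determined by $x_j$, $y_j$, $G_j(x)$ and $G_j(y)$. □

**Theorem 4.4** (Uncoupled schemes under QG). *Let $\kappa$ be sufficiently large and let $\epsilon\in(0,1/4]$. There are constants $L,\alpha$ with $L/\alpha\le\kappa$, and a product $X$ of Euclidean balls with*
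$$N=\mathcal O(\log^2\kappa\,\log(1/\epsilon)),\qquad n=\mathcal O(\log^3\kappa\,\log(1/\epsilon)),$$
*for which the following holds. For every one-way scheme with full information, there is an $L$-smooth QG game on $X$ with coefficient $\alpha$ and a unique NE $x^*$ such that, with probability at least $1/2$,*
$$\|x^k-x^*\|>\epsilon D\qquad\text{for all }k\le\frac{c\,\kappa\log(1/\epsilon)}{\log^6\kappa}.$$
*Each cost in this game is a strongly convex quadratic in its owner's strategy.*

*Proof.* Put $\delta=C\log^6\kappa/\kappa$ and $J=\lfloor\log_2(1/\epsilon)\rfloor-1\ge1$. Take independent copies $(G^{(\ell)},u^{(\ell)})$, $0\le\ell<J$, from Proposition 4.2. We place them at decreasing scales and switch each one on only when the earlier ones are nearly solved.

Let $Z=\prod_{\ell<J}2^{-\ell}Y$, with blocks ordered by $\ell$ and then by $j$. For $x\in Z$, define
$$e_\ell\triangleq\frac{\|2^\ell x^{(\ell)}-u^{(\ell)}\|}{D_0},\qquad g_0\triangleq1,\qquad g_\ell\triangleq\min_{l<\ell}\mathrm{clip}(4-12e_l)\quad(1\le\ell\le J),$$
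$$\widehat G^{(\ell)}(x)\triangleq g_\ell\,2^{-\ell}G^{(\ell)}(2^\ell x^{(\ell)}),\qquad \widehat u^{(\ell)}\triangleq2^{-\ell}u^{(\ell)}.$$
Clearly $\widehat G(\widehat u)=0$.

*Lipschitz continuity.* We have $\|G^{(\ell)}\|\le L_0D_0$. A displacement $h$ therefore changes $\widehat G^{(\ell)}$ by at most
$$L_0\|h^{(\ell)}\|+12L_0\max_{l<\ell}2^{l-\ell}\|h^{(l)}\|.$$
The squares of these maxima sum to at most $\|h\|^2/3$. Thus $\widehat G$ is $8L_0$-Lipschitz.

*Growth.* Copy $\ell$ contributes at least $g_\ell\alpha_0\|x^{(\ell)}-\widehat u^{(\ell)}\|^2$ to $(x-\widehat u)^\top\widehat G(x)$. If all $e_l\le1/4$, every $g_\ell$ equals $1$. Otherwise let $l$ be the first index with $e_l>1/4$. Then $g_\ell=1$ for $\ell\le l$, and
$$\sum_{\ell>l}\|x^{(\ell)}-\widehat u^{(\ell)}\|^2\le\tfrac13\,4^{-l}D_0^2\le\tfrac{16}3\|x^{(l)}-\widehat u^{(l)}\|^2.$$
In both cases the growth inequality holds with $\alpha=\alpha_0/7$.

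*Time.* Run a one-way scheme against $\widehat G$. Let $\sigma_\ell$ be the first $k$ with $g_\ell(x^k)>0$, so that $1=\sigma_0\le\dots\le\sigma_J\le\infty$. Condition on $\omega$ and on the copies before $\ell$. This fixes the entire trajectory of those copies, and hence $\sigma_\ell$ and all values $g_\ell(x^k)$.

Copy $\ell$ receives zero feedback before $\sigma_\ell$. From $\sigma_\ell$ on, its rescaled strategies follow a one-way scheme for $G^{(\ell)}$. By Proposition 4.2(ii), $\sigma_{\ell+1}\ge\sigma_\ell+Q$ with probability at least $3/4$.

The expected number of indices $\ell$ for which this fails is at most $J/4$. By Markov's inequality, $\sigma_J>JQ/2$ with probability at least $1/2$. For $k<\sigma_J$, some $e_l(x^k)$ is at least $1/3$. Since $\mathrm{diam}\,Z\le2D_0/\sqrt3$, we obtain
$$\|x^k-\widehat u\|\ge2^{1-J}D_0/3>2^{-J-1}\mathrm{diam}\,Z\ge\epsilon\,\mathrm{diam}\,Z.$$

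Apply Lemma 4.3 with $L_1=8L_0$. The resulting game has $D=\sqrt2\,\mathrm{diam}\,Z$, and the distance bound holds for $\lfloor JQ/4\rfloor$ rounds. It has $2J(m+1)$ players, each of dimension $d$. Since $m=\mathcal O(\log^2\kappa)$, its condition number $\mathcal O(m^3/\delta)$ is at most $\kappa$ when $C$ is large. □

**Theorem 4.5** (Uncoupled schemes under AA). *Let $\epsilon$ be sufficiently small. There are a constant $L$ and a product $X$ of Euclidean balls with $n=\mathcal O(\log^3(1/\epsilon))$ for which the following holds. For every one-way scheme with full information, there is an $L$-smooth AA game on $X$ such that, with probability at least $3/4$,*
$$\mathrm{res}_F(x^k)>\epsilon LD\qquad\text{for all }k\le\frac{c}{\epsilon^{2}\log^{10}(1/\epsilon)}.$$
*The game has a unique NE, which is a Minty solution. Each cost is a strongly convex quadratic in its owner's strategy.*

*Proof.* Apply Lemma 4.3 to the map of Proposition 4.2 with $\delta=C\epsilon^2\log^{10}(1/\epsilon)$. The game satisfies QG and therefore AA. We have $LD=\mathcal O(m^{5/2})=\mathcal O(\log^5(1/\epsilon))$. With probability at least $3/4$, the residual is at least $\frac14\sqrt{\delta/2}$ for $\lfloor Q/2\rfloor$ rounds. This exceeds $\epsilon LD$ when $C$ is large. □

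*Remark 4.6.* Take $\epsilon=1/4$ in Theorem 4.4. A central solver needs only $\mathcal O(\log^4\kappa)$ evaluations on these games, while uncoupled players need $\Omega(\kappa/\log^6\kappa)$ rounds. Since the theorem covers one-way schemes, unlimited communication from earlier to later players does not help. The bounds also apply to the expectation-valued games of [25], which include deterministic games. □

## 5. A coalition gradient-response (CGR) scheme

Theorem 3.1 leaves a gap between $\kappa$ and the $\kappa^2$ of [25]. We close it in polylogarithmic dimension by letting the players discover whom they can hear. Feedback is noise-free throughout this section.

### 5.1. Algorithm and simulation lemma

Fix an integer $T\ge1$ and $\eta\in(0,1)$. Each player rounds the coordinates of her gradient toward zero, to multiples of $\eta M/\sqrt n$. The resulting map $\widehat F$ satisfies $\|\widehat F-F\|\le\eta M$ and $\|\widehat F\|\le M$. A *state* is a list $y^1,\dots,y^T$ of profiles, of which each player holds her own components. Each player may also hold a private bit string, called her *type*.

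A *routine* for a coalition $\mathcal C\subseteq[N]$ is a commonly known deterministic procedure. It reads the types of the members and asks at most $Q$ questions $(z,S)$, where $z\in X_{\mathcal C}$ and $S\subseteq[T]$. The answer is
$$\sum_{s\in S}\widehat F_{\mathcal C}(z,y^s_{-\mathcal C}).$$
The routine then returns $T$ points of $X_{\mathcal C}$. Let $B\ge N$ bound the number of bits in a type and in one player's part of an answer. The latter takes $\mathcal O(n\log(2nT/\eta))$ bits.

The players maintain a list $\mathcal L$ of pairs of profiles. The *hybrids* of a pair $(p,q)$ are
$$h^j=(q_1,\dots,q_j,p_{j+1},\dots,p_N),\qquad0\le j\le N.$$
For $j\ne i$, draw an edge $j\to i$ if $\widehat F_i(h^{j-1})\ne\widehat F_i(h^j)$ for some pair in $\mathcal L$. Once all hybrids have been played, every player knows her incoming edges.

To let $j$ send a bit $b$, the players play $h^{j-1+b}$ for each pair in $\mathcal L$. Only $j$ needs to know $b$, and every out-neighbor of $j$ can decode it. In a *broadcast*, each player in turn sends a table of the messages she knows, and this is repeated $N$ times. A broadcast delivers a $B$-bit message from each player to all her descendants in $\mathcal O(N^3B|\mathcal L|)$ rounds.

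> **Algorithm 1. Coalition GR (CGR) Scheme**
>
> Start with $\mathcal L$ empty and a common $x^0\in X$. Run $N^2$ phases, each consisting of the following steps.
>
> **Discovery.** Play all hybrids. Broadcast types and incoming edges. Player $i$ computes her set $A(i)$ of ancestors, including herself, and her strongly connected component $\mathcal C(i)$.
>
> **Strategy update.** Reset all profiles of the state to $x^0$. Go through the slots in $[N]^2$ in lexicographic order. In slot $(|A(i)|,\min\mathcal C(i))$, the coalition $\mathcal C(i)$ runs its routine and replaces its part of the state by the output.
>
> **Recording.** Let $\bar x^1,\dots,\bar x^T$ be the final state. For every slot and every $s$, append $(y^s,\bar x^s)$ to $\mathcal L$, where $y$ is the state just after that slot.
>
> **Return** the final state of the last phase.

**Lemma 5.1** (CGR simulation). *CGR is a deterministic uncoupled scheme using $\mathcal O(N^{11}QBT)$ rounds. There is a partition of the players with the following property. For each part $\mathcal C$ there is a state $y$ such that $(\bar x^s_{\mathcal C})_s$ is the output of the routine of $\mathcal C$ against $y$, and*
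$$\widehat F_{\mathcal C}(\bar x^s)=\widehat F_{\mathcal C}(\bar x^s_{\mathcal C},y^s_{-\mathcal C})\qquad\forall s\in[T].\tag{5.1}$$

*Proof.* After discovery, player $i$ knows the graph on $A(i)$, which determines $\mathcal C(i)$. Different components have different slots.

Every slot is allotted time for $Q$ questions. For each question and each $s\in[T]$, the members play $z$ while the others play their components of $y^s$. One broadcast then gives all members the answer. Unused questions are filled with dummy play. The timetable is thus common knowledge, and the scheme is uncoupled. There are $N^4$ slots in total and $|\mathcal L|\le N^4T$, which gives the round count.

An ancestor of $i$ outside $\mathcal C(i)$ has strictly fewer ancestors than $i$, so she moves in an earlier slot. Let $y$ be the state just after the slot of $\mathcal C(i)$. Then $y^s$ and $\bar x^s$ agree on $A(i)$. If $\widehat F_i(y^s)\ne\widehat F_i(\bar x^s)$, two consecutive hybrids of this pair create an edge $j\to i$ with $j\notin A(i)$. Hence (5.1) holds in every phase whose recorded pairs create no new edge.

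Edges are never lost, so such a phase occurs among the first $N(N-1)+1\le N^2$. For a fixed game and fixed types, the states of a phase are determined by its graph. All later phases therefore repeat that phase. □

### 5.2. CGR under QS

**Theorem 5.2** (CGR under QS). *Suppose Assumption A and QS hold, feedback is noise-free, and $\epsilon\in(0,1/2]$. A deterministic uncoupled scheme ends at a profile $x$ with $\mathrm{dist}(x,X^*)\le\epsilon D$ after at most*
$$\kappa\cdot\mathrm{poly}\big(n,\log\kappa,\log(1/\epsilon)\big)$$
*rounds.*

*Proof.* Let $T$ be the smallest power of two with $T\ge48n\sqrt N\kappa$, and let $\eta=1/T$. We proceed in stages. A stage starts from a center $o$ and a commonly known radius $r$ with $\mathrm{dist}(o,X^*)\le r$. Initially $o=x^0$ and $r=D$. The type of player $i$ encodes $o_i-x_i^0$.

Let $Z_i=\{z\in X_i:\|z-o_i\|\le r\}$. The product $Z$ contains some $x^*\in X^*$ and has diameter at most $D'=2\sqrt Nr$.

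*The routine.* Let $\mathcal C$ be a coalition of total dimension $n_{\mathcal C}$. It applies Lemma 2.3 on $Z_{\mathcal C}$ to the map $z\mapsto\frac1T\sum_s\widehat F_{\mathcal C}(z,y^s_{-\mathcal C})$. This gives points $z_1,\dots,z_K$ and weights $\lambda$.

The coalition must then choose a single $z_k$ for each $s$. We use Shapley–Folkman rounding [22], carried out on groups as in [16] so that few questions are needed. Define
$$\phi(S,k)\triangleq\sum_{s\in S}\Big(\widehat F_{\mathcal C}(z_k,y^s_{-\mathcal C}),\ \widehat F_{\mathcal C}(z_k,y^s_{-\mathcal C})^\top z_k\Big)\in\mathbb R^{n_{\mathcal C}+1}.$$
One question determines $\phi(S,k)$. Maintain a partition of $[T]$ into groups $S$, each carrying a probability vector $\mu_S$, such that
$$\sum_S\sum_k\mu_{S,k}\,\phi(S,k)=\sum_k\lambda_k\,\phi([T],k).\tag{5.2}$$
Start with the single group $[T]$ and the vector $\lambda$. Call a group *mixed* if its vector has more than one nonzero entry.

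In one step, halve all mixed groups and ask for $\phi$ on the resulting $p$ halves. The vectors on these halves that preserve (5.2) form a nonempty polytope, given by nonnegativity and $p+n_{\mathcal C}+1$ equations. Choose a vertex by a fixed rule. It has at most $p+n_{\mathcal C}+1$ nonzero entries, so at most $n_{\mathcal C}+1$ halves remain mixed.

After $\log_2T$ steps, all mixed groups are singletons. Assign $z_1$ to these, and assign to every other index the point selected by its group. The routine asks $Q=\mathcal O(n^2\log^2T)$ questions.

*Progress.* For $v\in Z_{\mathcal C}$, the number $\widehat F_{\mathcal C}(z_k,y^s_{-\mathcal C})^\top(z_k-v)$ is a fixed linear function of $\phi(\{s\},k)$. Its absolute value is at most $MD'$. Lemma 2.3, (5.2) and (5.1) therefore give, for each part of the partition in Lemma 5.1,
$$\frac1T\sum_s\widehat F_{\mathcal C}(\bar x^s)^\top(\bar x^s_{\mathcal C}-x^*_{\mathcal C})\le\frac{1+2(n_{\mathcal C}+1)}T\,MD'.$$
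Sum over the parts, and replace $\widehat F$ by $F$ at a cost of $MD'/T$. By QS,
$$\frac\beta T\sum_s\mathrm{dist}(\bar x^s,X^*)\le\frac{6nMD'}T\le\frac{\beta r}4.$$
Since $X^*$ is convex, the mean of the $\bar x^s$ is within $r/4$ of $X^*$. Each player can compute her own component of this mean.

Rounding the mean to the grid $x^0+\frac r{4\sqrt n}\mathbb Z^n$ gives a center for the next stage, with radius $r/2$. Its encoding takes $\mathcal O(n\log(n/\epsilon))$ bits. After $\lceil\log_2(1/\epsilon)\rceil$ stages, the players play the last mean. Lemma 5.1 gives the round count. □

### 5.3. A comparison with strong monotonicity

Strong monotonicity is inherited by the subgame of any coalition when the other strategies are fixed, whereas QG is not. The next consequence of Lemma 5.1 shows that Theorem 4.4 depends on this difference.

**Proposition 5.3.** *Suppose the game is $L$-smooth, $F$ is $\alpha$-strongly monotone, and feedback is noise-free. With $\kappa=L/\alpha$ and $\epsilon\in(0,1/2]$, CGR reaches distance $\epsilon D$ from the NE in $\mathrm{poly}(n,\log\kappa,\log(1/\epsilon))$ rounds.*

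*Proof.* Take $T=1$ and $M=LD$. The routine applies Lemma 2.3 to $\widehat F_{\mathcal C}(\bullet,y_{-\mathcal C})$ on $X_{\mathcal C}$ and returns $\bar z=\sum_k\lambda_kz_k$. Let $z^\circ$ be the equilibrium of this subgame. Strong monotonicity gives
$$\alpha\|\bar z-z^\circ\|^2\le\sum_k\lambda_kF_{\mathcal C}(z_k,y_{-\mathcal C})^\top(z_k-z^\circ)\le2\eta LD^2.$$
By (5.1), Lipschitz continuity and the equilibrium inequality for $z^\circ$,
$$F_{\mathcal C}(\bar x)^\top(\bar z-x^*_{\mathcal C})\le2LD\|\bar z-z^\circ\|+2\eta LD^2\le5\sqrt{\eta\kappa}\,LD^2.$$
Summing over the parts gives $\|\bar x-x^*\|^2\le5N\kappa^{3/2}\sqrt\eta\,D^2$. Choose $\eta=\epsilon^4/(25N^2\kappa^3)$. □

## 6. Concluding remarks

Weakening strong monotonicity to quadratic growth leaves the guarantees of EG and of cutting-plane methods essentially unchanged. For the best uncoupled scheme in polylogarithmic dimension, it raises the dependence on $\kappa$ from polylogarithmic to nearly linear. In that regime we have determined the exponents for smooth QG games, for smooth games with a Minty solution, and for QS games, all with noise-free feedback.

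Three limitations remain. We have not optimized the logarithmic factors. Our hard games use a growing number of players, and we do not address a fixed number of players, potential games or zero-sum games. Finally, CGR relies on repeatable feedback and has a large polynomial overhead, so it establishes the optimal exponent without being a practical method.

## Appendix A. Auxiliary proofs

### A.1. Proof of Lemma 2.3

Measure volumes in the affine hull of $Z$, and let $K=\lfloor3d\ln(1/\eta)\rfloor+1$. Set $Z_0=Z$, and let $z_k$ be the centroid of $Z_{k-1}$. If $v\mapsto G(z_k)^\top v$ is constant on $Z$, put all weight on $z_k$ and stop. Otherwise set
$$Z_k=\{v\in Z_{k-1}:G(z_k)^\top(z_k-v)\ge0\}.$$
By Grünbaum's theorem [9], a hyperplane through the centroid of a convex body leaves at least a fraction $1/e$ of its volume on each side. Hence $\mathrm{vol}\,Z_K<\eta^d\,\mathrm{vol}\,Z$.

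Suppose some $v\in Z$ satisfied $G(z_k)^\top(z_k-v)>\eta MD'$ for all $k$. Then $Z_K$ would contain $(1-\eta)v+\eta Z$, contradicting the volume bound. So $\max_{v\in Z}\min_kG(z_k)^\top(z_k-v)\le\eta MD'$, and the minimax theorem supplies $\lambda$. □

### A.2. Proof of Lemma 4.1

Draw $v_0,\dots,v_{4q}$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Call the sequence *separated* if $|v_k^\top v_l|\le1/16$ for all $k\ne l$. By Hoeffding's inequality, this fails with probability at most $20q^2e^{-d/512}$.

We construct an $\mathcal O(1)$-Lipschitz map $\Phi$ with $\|\Phi\|\le1$ and set
$$V(x)\triangleq\frac{x-\Phi(x)}{\max\{\|x-\Phi(x)\|,1/32\}}.$$
This gives (i). If the sequence is not separated, let $\Phi\equiv v_0$.

*Construction.* Suppose the sequence is separated. Let $\gamma$ be the piecewise linear path with $\gamma(k)=v_k$, extended as a constant on each side of $[0,4q]$. Let $h(x)$ be the distance from $x$ to the path, and let $\psi_l(x)=\max\{0,x^\top v_l-1/4\}$. If $x$ is at distance less than $1/8$ from the segment $[v_k,v_{k+1}]$, then
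$$x^\top(v_k+v_{k+1})\ge\tfrac{11}{16},\qquad\psi_k+\psi_{k+1}\ge\tfrac3{16},\qquad\psi_l=0\quad(l\ne k,k+1).\tag{A.1}$$
On $\{h<1/8\}$, define $\tau=\sum_ll\psi_l/\sum_l\psi_l$. Near the $k$th segment it equals $k+\psi_{k+1}/(\psi_k+\psi_{k+1})$. Thus it lies in $[k,k+1]$ and is locally $\mathcal O(1)$-Lipschitz.

With $\theta_1=\mathrm{clip}(2-32h)$ and $\theta_2=\mathrm{clip}(3-32h)$, put
$$\Phi\triangleq\theta_2\,\gamma(\tau+6\theta_1-3)+(1-\theta_2)v_0\quad\text{on }\{h<1/8\},$$
and $\Phi\triangleq v_0$ elsewhere. Since $\Phi=v_0$ on $\{h\ge3/32\}$, it is globally $\mathcal O(1)$-Lipschitz.

*Displacement.* We claim that $\|x-\Phi(x)\|\ge1/32$ if $h\ge1/8$, or if $x$ is at distance less than $1/8$ from a segment with $k+4\le4q$. There are two cases.

- Suppose $h\in[1/32,1/16]$, or $h\ge3/32$, or $h\in(1/16,3/32)$ and $\tau\le3$. Then $\Phi(x)$ lies on the path, so $\|x-\Phi(x)\|\ge h\ge1/32$.
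- Suppose $h<1/32$, or $h\in(1/16,3/32)$ and $\tau>3$. Then $\Phi(x)$ is a convex combination of vectors $v_l$ with $l\ne k,k+1$. By (A.1), $(x-\Phi(x))^\top(v_k+v_{k+1})\ge9/16$, so $\|x-\Phi(x)\|\ge9/32$.

*Adaptive evaluations.* We use a standard truncation argument for random chains, as in [24]. We may assume that the algorithm is deterministic. Simulate it by answering its $t$th query $x^t$ with the map built in the same way from $v_0,\dots,v_{4t}$ alone. Then $x^t$ is independent of all $v_l$ with $l>4(t-1)$.

By Hoeffding's inequality, except with probability at most $4q^2e^{-d/128}$, every query with $\|x^t\|\le2$ has $\psi_l(x^t)=0$ for all such $l$. Suppose this holds and the sequence is separated. Queries with $\|x^t\|>2$ are at distance more than $1$ from the path.

By (A.1), every segment at distance less than $1/8$ from $x^t$ has $k\le4(t-1)$. The formula for $\Phi(x^t)$ then involves only $v_0,\dots,v_{4t}$, so the simulated answers are the true ones. Moreover, $k+4\le4q$, so the displacement bound gives $\|V(x^t)\|=1$ for all $t\le q$. Adding the two failure probabilities proves (ii). □
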